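# 2-D Scan: Approximating Nonnegative State Space Layers with Bounded Crossing in Near-Linear Work and Polylogarithmic Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Input-dependent state space models can be trained efficiently because a 1-D linear recurrence has a parallel scan. For a fully coupled 2-D recurrence on a square grid of $L$ cells, the standard algorithms take either $\sqrt L$ sequential steps or $L^{\omega/2+o(1)}$ work, where $\omega$ is the matrix multiplication exponent. We give a deterministic approximate scan with $L\cdot\mathrm{polylog}(L/\varepsilon)$ work and $\mathrm{polylog}(L/\varepsilon)$ depth. It applies to Roesser recurrences of fixed state dimension with nonnegative, position-dependent gates and a bounded crossing ratio. For a diagonal layer, the last condition is $A_1A_4\le\kappa A_2A_3$ in each coordinate, and the cost is polynomial in $\kappa$. For nonnegative inputs, every state is computed to relative error $\varepsilon$. No decay, normalization or smoothness is assumed. In particular, the result covers every three-term grid recurrence with nonnegative coefficients, including soft dynamic time warping. The proof rests on an inequality between minors and permanents that holds for products of local gates, even when the gates are not totally nonnegative.

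## 1 Introduction

Baron, Zimerman and Wolf [1] built a spatial layer from Roesser's 2-D state space model [2]. They identify slow training as its limitation, and propose to remove it with a multi-dimensional version of the parallel scan used in S5 [4]. The question has since become more pressing. In a selective layer, such as Mamba [5], the gates depend on the input. There is then no convolution kernel and the FFT does not apply.

The 1-D scan [3] works because an interval of any length is summarized by a small affine map. In 2-D, the summary of an $s\times s$ block is a dense matrix of order $\Theta(s)$, and merging two blocks requires a matrix product. Avoiding these products by sweeping along antidiagonals takes $\Theta(s)$ sequential steps.

**The main result** (Theorem 3.3) is a 2-D scan with near-linear work and polylogarithmic depth, for nonnegative gates with a bounded crossing ratio. It has three properties. (i) Its error is relative in every state when the inputs are nonnegative, even if the states span an exponential range, and its cost is polylogarithmic in the accuracy. (ii) The gates may change at every cell, and signals may grow or persist across the whole image. (iii) The backward pass satisfies the same bounds.

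The algorithm exploits a restriction on what these layers can express: two high-rank streams of information cannot pass through each other (Theorem 4.1). This makes block summaries compressible. We then show how to multiply compressed summaries with entrywise relative accuracy, and how to do so when the summaries are themselves only approximate.

## 2 Background and Notations

**The selective Roesser model.** On an $L_1\times L_2$ grid with $L=L_1L_2\ge2$ cells, the states $x^h_{i,j},x^v_{i,j}\in\mathbb R^N$ obey

$$
\begin{bmatrix}x^h_{i,j+1}\\ x^v_{i+1,j}\end{bmatrix}
=\begin{bmatrix}A_1&A_2\\A_3&A_4\end{bmatrix}_{i,j}
\begin{bmatrix}x^h_{i,j}\\ x^v_{i,j}\end{bmatrix}+b_{i,j},
\qquad x^h_{i,1}=x^v_{1,j}=0. \tag{1}
$$

The matrices and the vector $b_{i,j}$ are given separately for every cell. In a layer, $b_{i,j}=B_{i,j}u_{i,j}$, and the output is a local readout of the states. If $A_1,\dots,A_4$ are diagonal, as in [1], then (1) is a collection of independent recurrences with $N=1$.

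**Model of computation.** We use a PRAM with real addition, subtraction, multiplication, division and comparison. Work is the number of operations, and depth is the number of parallel steps. Sorting, prefix sums and pointer jumping are used as standard primitives. Finite precision is discussed at the end of Appendix C.

### 2.1 Notation

For $\kappa\ge1$, a nonnegative matrix $M$ is **$\kappa$-Monge** if

$$
M_{i'j}M_{ij'}\le\kappa\,M_{ij}M_{i'j'}\qquad\text{for all } i<i',\ j<j'. \tag{2}
$$

Recurrence (1) has **crossing ratio at most $\kappa$** if, in every cell, the matrix

$$
\hat A=\begin{bmatrix}A_3&A_4\\A_1&A_2\end{bmatrix}
$$

is $\kappa$-Monge. For $N=1$, this means that the gates are nonnegative and $A_1A_4\le\kappa A_2A_3$. In words, two paths that cross in a cell weigh at most $\kappa$ times as much as two paths that both turn there.

Put $w=2N$. A **gate matrix** is a block-diagonal matrix $I\oplus g\oplus I$, where $g$ is square, $\kappa$-Monge and of order at most $w$. A **circuit matrix** is a submatrix of a product of any number of gate matrices. Circuit matrices are closed under taking submatrices and under positive scaling of rows and columns. Define

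$$
\ell=\binom{2w}{2},\qquad \Lambda=2\ell\,(2w)!\,\kappa^{\ell},\qquad c=1/\Lambda .
$$

For $N=1$, $\Lambda=288\kappa^6$. We call $\tilde M$ a **$\delta$-approximation** of a nonnegative matrix or vector $M$ if $|\tilde M-M|\le\delta M$ entrywise. Logarithms are base 2. In a statement with size $s$ and accuracy $\delta$, $\tilde O$ hides a factor $(\Lambda\log(s/\delta))^{O(1)}$ with an absolute exponent.

### 2.2 Other related work

**Parallel 2-D recurrences.** 2DMamba [6] composes a horizontal and a vertical 1-D scan. Merali et al. [8] scan within each row and process the rows sequentially. pLSTM [7] merges blocks through dense boundary summaries, in the manner of parallel nested dissection [9]. On a square grid, dense merging takes $L^{3/2}$ work with ordinary matrix multiplication, and $L^{9/8+o(1)}$ with the recently announced bound $\omega\le9/4$ [10]. For substochastic gates, directed Laplacian solvers [11] run in almost-linear time, but their guarantee is normwise. We know of no earlier near-linear-work, polylogarithmic-depth algorithm with entrywise relative error, even for $N=\kappa=1$.

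**Min-plus recurrences.** The closest precedents are the parallel algorithms for shortest paths in grids by Apostolico et al. [12] and Aggarwal and Park [13]. We use their block recursion, and the divide-and-conquer search for row maxima from [14]. A minimum has a single witness, whereas a sum can receive comparable contributions from all of its terms. Their fast matrix product therefore does not carry over.

**Tools.** Encoding path families in the group algebra of the symmetric group comes from the study of immanants [15, 16]. The contraction argument in Lemma A.2 is in the spirit of the detectability lemma [17]. Our compression uses hierarchical low-rank blocks [18] and cross approximation [19].

## 3 Method

### 3.1 The 2-D Recurrence as a Product of Gates

The **transfer matrix** of a rectangular block maps the states entering it to the states leaving it, with all $b_{i,j}$ set to zero. Row numbers increase downwards. Order the entering states up the left side and then rightwards along the top. Order the leaving states rightwards along the bottom and then up the right side.

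**Lemma 3.1.** *If the crossing ratio is at most $\kappa$, the transfer matrix of every block is a circuit matrix.*

*Proof.* Let the block have $m$ rows. Start with the ordered list of entering states and process the cells row by row. When cell $(i,j)$ of the block is reached, $x^h_{i,j}$ and $x^v_{i,j}$ occupy places $m-i+j$ and $m-i+j+1$ of the list. Replace them by $x^v_{i+1,j}$ and $x^h_{i,j+1}$, in this order. This applies the gate matrix $I\oplus\hat A\oplus I$. The final list is the ordered list of leaving states. ∎

### 3.2 Efficient and Accurate Products

**Theorem 3.2.** *Let $M$ be a circuit matrix with at most $s$ rows and columns, and let $0<\delta\le1/10$. A given $\delta$-approximation of $M$ can be preprocessed in $\tilde O(s^2)$ work so that, for any $v\ge0$, an $H(\delta)\delta$-approximation of $Mv$ can be computed in $\tilde O(s)$ work. Both stages are deterministic and have depth $\tilde O(1)$. Here $H$ is nonincreasing and $H(\delta)=O(\kappa^2\Lambda\log^2(\Lambda/\delta))$.*

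The proof is in Appendix C. Preprocessing finds blocks that are nearly constant after scaling, and compresses them. On such blocks, small absolute error is also small relative error. For each $v$, the terms of $Mv$ that matter are then covered by few of these blocks.

The error grows only by the factor $H(\delta)$. This is essential, because the output of one product is the input of the next. Even a loss from $\delta$ to $\sqrt\delta$ would require polynomially many digits over $\log L$ levels.

### 3.3 Computation and Complexity

**Theorem 3.3 (2-D scan).** *Let recurrence (1) have crossing ratio at most $\kappa$, and let $0<\varepsilon\le1/2$. A deterministic algorithm with*

$$
\text{work } L\,\big(\Lambda\log(L/\varepsilon)\big)^{O(1)}\qquad\text{and depth } \big(\Lambda\log(L/\varepsilon)\big)^{O(1)}
$$

*computes states $\tilde x$ with $|\tilde x-x|\le\varepsilon x^{\mathrm{abs}}$ entrywise, where $x^{\mathrm{abs}}$ solves (1) with inputs $|b_{i,j}|$. In particular, for nonnegative inputs every state has relative error at most $\varepsilon$.*

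*Proof.* By treating the positive and negative parts of $b$ separately, we may assume $b\ge0$. Pad the grid with zero cells so that both sides are powers of two. Halve the longer side repeatedly, which gives a binary tree of blocks of height $D=\log L$.

For a block $X$, keep only the states that it exchanges with other cells of the grid. If $X$ has $|X|$ cells, there are $O(N\sqrt{|X|})$ such scalars. Indeed, either its aspect ratio is at most 2, or both of its long sides lie on the border of the grid. The kept outputs are an affine function $z\mapsto M_Xz+f_X$ of the kept inputs. Here $f_X\ge0$, and $M_X$ is a circuit matrix by Lemma 3.1.

*Upward sweep.* Let $X$ have children $Y$ and $Y'$, with a set $E$ of states passing from $Y$ to $Y'$. No state passes the other way. The pair $(M_X,f_X)$ is assembled from zeros, entries of the children's summaries, and

$$
M_{Y'}[\,\cdot\,,E]\;M_Y[E,\,\cdot\,],\qquad f_{Y'}+M_{Y'}[\,\cdot\,,E]\;f_Y[E].
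$$

Preprocess the approximation of $M_{Y'}[\,\cdot\,,E]$ once by Theorem 3.2, and apply it to all these columns in parallel. This takes $\tilde O(|X|)$ work and $\tilde O(1)$ depth.

Fix $\delta_0>0$ and put $\delta_h=(2H(\delta_0)+1)^h\delta_0$. The summaries of the leaves are exact. If those at height $h$ are $\delta_h$-approximations and $\delta_h\le1/10$, then those at height $h+1$ have relative error at most

$$
H(\delta_h)\delta_h(1+\delta_h)+\delta_h\le\delta_{h+1}.
$$

Let $\lambda=\lceil\log(\Lambda L/\varepsilon)\rceil$ and $\delta_0=2^{-C\lambda^2}$. Then $\log(2H(\delta_0)+1)=O(\lambda+\log C)$ and $D\le\lambda$. So a large absolute constant $C$ gives $\delta_D\le\varepsilon/(10D)$. All computed summaries are therefore nonnegative $\delta_D$-approximations.

*Downward sweep.* The root has no kept inputs. The inputs of $X$ include the inputs $z$ of $Y$. Compute the states in $E$ as $M_Y[E,\,\cdot\,]z+f_Y[E]$, using the stored approximations and a dense matrix-vector product. Now the inputs of both children are known. At the leaves, one application of (1) gives the states that leave the grid.

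All terms are nonnegative, so each computed state lies between $(1-\delta_D)^D$ and $(1+\delta_D)^D$ times its true value. Its relative error is thus at most $\varepsilon$. In either sweep, the blocks on one level have total area $L$. Since $\log(1/\delta_0)=O(\lambda^2)$, the work and depth bounds follow. ∎

## 4 Model Analysis

### 4.1 Expressiveness

Theorem 3.2 relies on the following inequality, in which $\operatorname{per}$ denotes the permanent.

**Theorem 4.1 (crossing inequality).** *Let $M=\begin{bmatrix}M_{11}&M_{12}\\M_{21}&M_{22}\end{bmatrix}$ be a circuit matrix with $k\times k$ blocks. Then*

$$
|\det M_{12}\,\det M_{21}|\le(1+c)^{-(k^2-k)/6}\operatorname{per}M .
$$

The proof is in Appendix A. The bound does not depend on the number of gates. If the entries are at most 1, the permanent is at most $(2k)!$, which the first factor overwhelms for large $k$. Thus, although a layer can express full-rank kernels [1], two opposite off-diagonal blocks of a transfer matrix cannot both have high numerical rank.

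### 4.2 Assumptions

**Layers that are covered.** The real layer of [1] has diagonal gates given by sigmoids. Suppose the logits of $A_2$ and $A_3$ are at least $-\Theta$. Then each coordinate has $\kappa\le(1+e^\Theta)^2$, however the logits depend on the input. The normalizing factor $1/2$ used there does not change $\kappa$, and the total work is linear in the number of coordinates. The full-rank Pascal example of [1] has $\kappa=1$. Dense gates of fixed order are covered whenever the entries in each cell are positive and within a factor $\sqrt\kappa$ of one another.

**Unrestricted crossings.** Without a bound on $\kappa$, the problem contains general triangular systems.

**Proposition 4.2.** *Every system $z_i=u_i+\sum_{j<i}T_{ij}z_j$ with $n$ unknowns and $T\ge0$ is an instance of (1) on an $n\times n$ grid, with $N=1$ and nonnegative gates.*

*Proof.* For $j<i$, set $(A_1,A_2,A_3,A_4)=(1,T_{ij},0,1)$. On the diagonal use $(0,0,1,0)$ and $b_{i,i}=(0,u_i)^\top$. Set everything else to zero. By induction, row $i$ accumulates $\sum_{j<i}T_{ij}z_j$, and column $i$ carries $z_i$ below the diagonal. ∎

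Hence a version of Theorem 3.3 with no dependence on $\kappa$ would solve reachability in topologically ordered $n$-vertex DAGs with $n^2\,\mathrm{polylog}(n)$ work and polylogarithmic depth. To our knowledge, this case of the transitive closure bottleneck [20] is open.

## 5 Applications

**Three-term recurrences.** For these, no crossing assumption is needed.

**Corollary 5.1.** *Let*

$$
z_{i,j}=\alpha_{i,j}z_{i-1,j}+\beta_{i,j}z_{i,j-1}+\gamma_{i,j}z_{i-1,j-1}+u_{i,j}
$$

*on a grid of $L$ cells, with zero boundary values and arbitrary nonnegative $\alpha,\beta,\gamma,u$. All $z_{i,j}$ can be computed to relative error $\varepsilon$ with $L\cdot\mathrm{polylog}(L/\varepsilon)$ work and $\mathrm{polylog}(L/\varepsilon)$ depth.*

*Proof.* Replace row $i$ by two rows of (1) with $N=1$. In the first, cell $j$ has gates $(0,1,\gamma_{i,j},\alpha_{i,j})$ and zero input. It sends $z_{i-1,j}$ rightwards and $\gamma_{i,j}z_{i-1,j-1}+\alpha_{i,j}z_{i-1,j}$ downwards. In the second, it has gates $(\beta_{i,j},1,\beta_{i,j},1)$ and input $(u_{i,j},u_{i,j})^\top$, and sends $z_{i,j}$ in both directions. Both cells satisfy $A_1A_4\le A_2A_3$, so Theorem 3.3 applies with $\kappa=1$. ∎

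Given their local weights, this covers soft dynamic time warping at every positive temperature [21], the forward recursion of the RNN transducer [22], and partition functions of directed polymers on the square lattice.

**The backward pass.** The adjoint of (1) is a recurrence of the same form, with transposed matrices, on the grid rotated by $180^\circ$. After the state coordinates are listed in reverse, its matrix $\hat A$ is the transpose of the original with both index orders reversed. These operations preserve (2). Theorem 3.3 therefore computes the adjoint states too, and the gradients with respect to the gates are local products of states and adjoint states.

## 6 Limitations

The scan is approximate. For signed inputs, its error is measured against $x^{\mathrm{abs}}$. Signed or complex gates, and grids with three or more axes, are not covered. For dense gates, $\Lambda$ grows at least exponentially with $N$. The logarithmic factors are large and the algorithm has not been implemented, so we claim no speedup at current image sizes.

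## 7 Conclusions

The multi-dimensional scan proposed in [1] exists in two dimensions, to any prescribed accuracy, for nonnegative gates with a bounded crossing ratio. Its work and depth match those of the 1-D scan up to polylogarithmic factors. The next questions are whether those factors can be made practical, and whether a useful class of complex gates obeys a crossing inequality.

## Appendix A. The Crossing Inequality

**The group algebra.** For weakly increasing $n$-tuples $\mathbf i$ of rows and $\mathbf j$ of columns, define

$$
Z_M(\mathbf i,\mathbf j)=\sum_{\sigma\in S_n}\Big(\prod_{a=1}^nM_{i_{\sigma(a)},j_a}\Big)\sigma\in\mathbb R[S_n].
$$

Write $|Z|$ for the sum of the coefficients of $Z$, and $s_p$ for the transposition $(p\ \ p{+}1)$. We have

$$
Z_{MM'}(\mathbf i,\mathbf j)=\sum_{\mathbf t}\frac{Z_M(\mathbf i,\mathbf t)\,Z_{M'}(\mathbf t,\mathbf j)}{\#\mathrm{Stab}(\mathbf t)}, \tag{3}
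$$

where $\mathbf t$ runs over weakly increasing tuples. Indeed, the coefficient of $\sigma$ in the numerator is $\sum_\tau\prod_aM_{i_{\sigma(a)},t_{\tau(a)}}M'_{t_{\tau(a)},j_a}$. Each rearrangement of $\mathbf t$ occurs in this sum $\#\mathrm{Stab}(\mathbf t)$ times.

**Lemma A.1.** *Every circuit matrix is $\kappa$-Monge.*

*Proof.* A gate matrix is $\kappa$-Monge, because the left side of (2) vanishes unless all four indices lie in the block $g$. Take $n=2$. A nonnegative matrix is $\kappa$-Monge exactly when each $Z_M(\mathbf i,\mathbf j)$ lies in the cone spanned by $1$ and $1+\kappa s_1$. This cone is closed under multiplication, since $(1+\kappa s_1)^2=(1+\kappa^2)+2\kappa s_1$ and $2\kappa\le\kappa(1+\kappa^2)$. Now apply (3). ∎

**A representation.** Let $n=2k$. On $(\mathbb R^2)^{\otimes n}$, let $\rho(\sigma)$ be $\operatorname{sgn}(\sigma)$ times the operator that moves tensor factor $a$ to position $\sigma(a)$. Label the standard basis by binary strings, and let $e=0^k1^k$ and $e'=1^k0^k$. Put

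$$
P_p=\tfrac12\big(I+\rho(s_p)\big),\qquad G_p=cI+(1-c)\rho(s_p)=P_p-(1-2c)(I-P_p).
$$

Each $P_p$ is an orthogonal projection, so $\|G_p\|\le1$. Let $\mathcal W$ be the convex hull of $0$ and all products of the $G_p$, including $I$. This set is closed under multiplication.

**Lemma A.2.** *Every $W\in\mathcal W$ satisfies $|\langle e',We\rangle|\le(1+c)^{-(k^2-k)/6}$.*

*Proof.* Put $\theta=(1+c)^{-1/2}$. We first show that $\|G'G\|\le\theta$ whenever $G$ and $G'$ are positive powers of $G_p$ and $G_q$ with $|p-q|=1$.

The action of $S_3$ permuting three copies of $\mathbb R^2$ contains no sign representation. The sum of the two adjacent transpositions has eigenvalue $2$ on the trivial representation and eigenvalues $\pm1$ on the two-dimensional one. Hence

$$
(I-P_p)+(I-P_q)\succeq\tfrac12I.
$$

Let $x$ be a unit vector and $y=Gx$. Since $1-(1-2c)^2\ge2c$ and $\|(I-P_p)y\|\le\|(I-P_p)x\|$,

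$$
\|G'y\|^2\le1-2c\|(I-P_p)x\|^2-2c\|(I-P_q)y\|^2\le1-c\|y\|^2\le1-c\|G'y\|^2 .
$$

This gives $\|G'G\|\le\theta$.

By convexity, it suffices to prove the lemma when $W$ is a product. Write it as a product of positive powers of the $G_p$, with the least possible number $m$ of factors. We prove $\|W\|\le\theta^{(m-k)/3}$ by induction on $m$. This is trivial for $m\le k$.

Let $m>k$. At most $k$ indices in $\{1,\dots,2k-1\}$ can differ pairwise by at least 2. So there is a first factor whose index $q$ is within 1 of an earlier index. The earlier factors have distinct indices and commute with one another. None of them has index $q$, since it could then be merged with this factor, contradicting minimality.

Thus one or two earlier factors have index $q\pm1$, and all other earlier factors commute with $G_q$. Move those one or two factors to the front, followed by the factor with index $q$. This writes $W=W_1W_2$, where $W_1$ has at most three factors and $\|W_1\|\le\theta$. The expression for $W_2$ is again minimal, which completes the induction.

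Finally, each factor is a linear combination of the identity and one adjacent swap. A swap changes the number of pairs in which a 1 precedes a 0 by at most one. That number is $0$ for $e$ and $k^2$ for $e'$. So either $\langle e',We\rangle=0$, or $m\ge k^2$ and $\|W\|\le\theta^{(k^2-k)/3}$. ∎

Call $Z\in\mathbb R[S_n]$ **good** if its coefficients are nonnegative and $\rho(Z)\in|Z|\,\mathcal W$. Products and nonnegative combinations of good elements are good. The elements $1$ and $c+(1-c)s_p$ are good. Since $c\le1/2$, so is $1+s_p$.

**Lemma A.3.** *If $M$ is a product of gate matrices, every $Z_M(\mathbf i,\mathbf j)$ is good.*

*Proof.* By (3), we may assume $M=I\oplus g\oplus I$. Write $Z=Z_M(\mathbf i,\mathbf j)$.

Suppose an index occurs at least three times in $\mathbf i$ or in $\mathbf j$. Then $Z$ is invariant under multiplication, on one side, by the copy of $S_3$ that permutes three of those positions. The sum of $\rho$ over this subgroup vanishes, because $\bigwedge^3\mathbb R^2=0$. Hence $\rho(Z)=0$, and $Z$ is good.

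Now suppose every index occurs at most twice and $Z\ne0$. For each diagonal block of $M$, its indices occupy the same interval of positions in $\mathbf i$ as in $\mathbf j$. So $Z$ factors over these intervals. The $1\times1$ identity blocks contribute $1$ or $1+s_p$. The block $g$ contributes $\mu=\sum_\sigma\mu(\sigma)\sigma$, supported on the permutations of at most $2w$ consecutive positions. It remains to show that $\mu$ is good.

Write $\sigma<\tau$ if $\sigma$ is obtained from $\tau$ by a nonempty sequence of swaps of inverted pairs. This is the Bruhat order. Each such swap lowers the number of inversions, so the sequence has at most $\ell$ steps. Applying (2) at each step gives

$$
\mu(\tau)\le\kappa^\ell\mu(\sigma)\qquad\text{whenever }\sigma<\tau. \tag{4}
$$

For each $\tau$, fix a reduced word $s_{p_1}\cdots s_{p_m}$ and set

$$
\nu_\tau=\prod_{a=1}^m\big(c+(1-c)s_{p_a}\big).
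$$

This element is good, and $|\nu_\tau|=1$. The product of a proper subword of a reduced word for $\tau$ lies strictly below $\tau$ in the Bruhat order [23, §2.2]. Therefore $\nu_\tau(\tau)=(1-c)^m\ge1-c\ell\ge1/2$. For $\sigma\ne\tau$, the coefficient $\nu_\tau(\sigma)$ is at most $c\ell$, and it vanishes unless $\sigma<\tau$.

By triangularity, $\mu=\sum_\tau\gamma_\tau\nu_\tau$, where

$$
\gamma_\sigma\,\nu_\sigma(\sigma)=\mu(\sigma)-\sum_{\tau>\sigma}\gamma_\tau\,\nu_\tau(\sigma).
$$

We claim that $0\le\gamma_\sigma\le2\mu(\sigma)$. If this holds for all $\tau>\sigma$, then by (4) the subtracted sum lies between $0$ and $(2w)!\cdot2\kappa^\ell\mu(\sigma)\cdot c\ell=\mu(\sigma)$. The claim follows by downward induction. Thus $\mu$ is a nonnegative combination of good elements. ∎

**Proof of Theorem 4.1.** The matrix $M$ is a submatrix of a product of gate matrices. Let $Z$ be the element associated with its rows and columns, so that $|Z|=\operatorname{per}M$. The entry $\langle e',\rho(\sigma)e\rangle$ is $\operatorname{sgn}(\sigma)$ if $\sigma$ exchanges the two halves of $\{1,\dots,2k\}$, and is zero otherwise. Hence $\langle e',\rho(Z)e\rangle=\pm\det M_{12}\det M_{21}$. Apply Lemmas A.3 and A.2. ∎

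## Appendix B. Compressing an Approximate Circuit Matrix

For $0<\delta\le1/10$, let $k$ be the least positive integer with $2k(1+c)^{-(k-1)/12}\le\delta$, and let $r=k\lceil\log(1/\delta)\rceil$. Then $r$ is nonincreasing in $\delta$, and $r=O(\Lambda\log^2(\Lambda/\delta))$.

**Lemma B.1.** *Let $F$ be an $m\times n$ circuit matrix, with $m,n\le s$. Suppose $F$ and $\tilde F$ have entries in $[0,1]$ and differ by at most $\delta$ entrywise. From $\tilde F$ one can compute, in $\tilde O(mn)$ work and $\tilde O(1)$ depth, matrices $U,V$ with $|UV-\tilde F|\le4r\delta$ entrywise. Each row of $U$ and each column of $V$ has at most $r(\lceil\log s\rceil+1)$ nonzero entries.*

*Proof.* Call a block *thin* if all $k\times k$ minors of $F$ within it have absolute value at most $\delta^k$. Take row sets $I_1<I_2$ and column sets $J_1<J_2$. By Theorem 4.1, the product of a $k\times k$ minor in $I_1\times J_2$ and one in $I_2\times J_1$ has absolute value at most

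$$
(2k)!\,(1+c)^{-(k^2-k)/6}\le\delta^{2k}.
$$

So at least one of these two blocks is thin.

*A test.* Gaussian elimination with complete pivoting repeatedly takes an entry of largest absolute value in the residual as its pivot. It then subtracts the rank-one matrix that agrees with the residual on the pivot's row and column. The product of the first $t$ pivots is, up to sign, a $t\times t$ minor.

Say that a block *passes* if elimination on $\tilde F$ reaches, in fewer than $r$ steps, a residual with all entries at most $4r\delta$ in absolute value. Empty blocks pass.

*Thin blocks pass.* Consider first elimination on the thin block of $F$. Its first $k$ pivots cannot all exceed $\delta$ in absolute value. So the block is entrywise within $\delta$ of a matrix of rank less than $k$, and the block of $\tilde F$ is within $2\delta$ of that matrix.

Any $r\times r$ submatrix of the latter block therefore has all singular values at most $r$, and all but $k$ of them at most $2r\delta$. Its determinant has absolute value at most

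$$
r^k(2r\delta)^{r-k}\le(2r\delta)^r\delta^{-k}\le(4r\delta)^r.
$$

Hence the first $r$ pivots on $\tilde F$ cannot all exceed $4r\delta$, and the block passes.

*Recursion.* A single row is stored as one rank-one term. Otherwise, split the rows into halves $I_1<I_2$. If $I_2\times[1,n]$ passes, store its rank-one terms and recurse on $I_1\times[1,n]$.

If it fails, use bisection to find $t$ such that $I_2\times[1,t-1]$ passes and $I_2\times[1,t]$ fails. Bisection needs only a passing and a failing endpoint, so the test need not be monotone. The failing block is not thin. Hence $I_1\times[t+1,n]$ is thin and passes. Store the terms of the two passing blocks, and store column $t$ as one more term. Recurse in parallel on $I_1\times[1,t-1]$ and $I_2\times[t+1,n]$.

Every entry is covered exactly once. There are at most $\lceil\log s\rceil+1$ levels. The subproblems on a level have disjoint rows and disjoint columns, so each row or column meets at most $r$ terms per level. Collecting the terms gives $U$ and $V$. Each subproblem runs $O(\log(2s))$ tests of at most $r$ parallel elimination steps, which gives the stated cost. ∎

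## Appendix C. Proof of Theorem 3.2

Let $\tilde M$ be the given approximation. By Lemma A.1 and $(1.1/0.9)^2<2$, it is $K$-Monge with $K=2\kappa$. Delete its zero rows and columns.

The positive entries of each row are then consecutive. To see this, suppose row $i$ is positive in columns $j<j''$, and let $j<j'<j''$. Column $j'$ is positive in some row $i'$. Apply (2) to columns $j,j'$ if $i'<i$, and to columns $j',j''$ if $i'>i$. In either case $\tilde M_{ij'}>0$. By symmetry, the positive entries of each column are consecutive too.

**Preprocessing.** Record the support of each row, and build a balanced binary tree of row intervals. Consider a node $I$ with first row $I^-$ and last row $I^+$. A column $j$ that is positive in both rows is positive throughout $I$. Define its *slope* as $\tilde M_{I^+j}/\tilde M_{I^-j}$.

Partition these columns into *classes*: take the smallest remaining slope $q$, form a class from all remaining columns with slope at most $2q$, and repeat. Sorting and pointer jumping do this in parallel. Each class keeps the original order of its columns.

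Let $J$ be a class. For $i\in I$, put $\phi_i(j)=\tilde M_{ij}/\tilde M_{I^-j}$. For $j<j'$ in $J$, inequality (2) on rows $I^-,i$ gives $\phi_i(j)\le K\phi_i(j')$. On rows $i,I^+$, it gives $\phi_i(j')\le2K\phi_i(j)$. Fixing $j_0\in J$, we obtain

$$
\tilde F_{ij}:=\frac{\phi_i(j)}{4K\,\phi_i(j_0)}\in\Big[\frac1{8K^2},\frac12\Big]\qquad(i\in I,\ j\in J).
$$

This is a row and column scaling of $\tilde M[I,J]$. The same scaling of $M[I,J]$ is a circuit matrix $F$ with entries in $[0,1]$ and $|F-\tilde F|\le\delta$. Apply Lemma B.1 and undo the scaling. The result is a sparse factorization that approximates $\tilde M[I,J]$ with entrywise *relative* error at most $32K^2r\delta$.

The blocks $I\times J$ on one level of the tree are disjoint. So preprocessing takes $\tilde O(s^2)$ work and $\tilde O(1)$ depth.

**A query.** Given $v\ge0$, let $Q_{ij}=\tilde M_{ij}v_j$ and $m_i=\max_jQ_{ij}$. The matrix $Q$ is $K$-Monge, and its entries are evaluated only when needed. Call row $i$ *active* if $m_i>0$. The active rows are found from the stored supports and prefix counts of the positive entries of $v$. All other outputs are zero.

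*Step 1: approximate row maxima.* For the middle active row $i$, let $t=t(i)$ maximize $Q_{it}$ over the current range of columns. Recurse on the earlier active rows with the columns up to $t$, and on the later ones with the columns from $t$ onwards.

If $i'<i$ and $j>t$ is discarded, then

$$
Q_{it}Q_{i'j}\le KQ_{i't}Q_{ij}\le KQ_{i't}Q_{it}.
$$

The case $i'>i$ is symmetric. By induction, every chosen entry $Q_{it}$ is positive, and each restriction lowers the maximum of a row by a factor of at most $K$. With $\tilde O(s)$ work we therefore obtain

$$
Q_{i,t(i)}\ge m_i/\Gamma,\qquad\Gamma=K^{\lceil\log s\rceil}.
$$

*Step 2: an interval for each column.* Put $\eta=\delta/(Ks)$ and fix $j$ with $v_j>0$. Call an active row $i$ *heavy* if $Q_{ij}\ge\eta Q_{i,t(i)}$. Otherwise call it *early* if $t(i)<j$, and *late* if $t(i)>j$. If $i$ is early, then (2) on columns $t(i),j$ gives

$$
Q_{i'j}\le K\eta\,m_{i'}=\delta m_{i'}/s \tag{5}
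$$

for all $i'\le i$. If $i$ is late, (5) holds for all $i'\ge i$. Call entries that satisfy (5) *negligible*.

Add an artificial early row at the start of the list of active rows, and an artificial late row at its end. By bisection, find a row $i_0$ that is not early and whose predecessor is early. If $i_0$ is late, the whole column is negligible. Otherwise, find by bisection a row $i_1\ge i_0$ that is not late and whose successor is late. If $i_1$ is early, the whole column is again negligible.

In the remaining case, $i_0$ and $i_1$ are heavy, and the entries outside $[i_0,i_1]$ are negligible. Let $i_0\le i\le i_1$, so that $Q_{ij}>0$. For $t<j$, inequality (2) gives

$$
Q_{it}/Q_{ij}\le KQ_{i_0t}/Q_{i_0j}\le K\Gamma/\eta .
$$

For $t>j$, the same bound follows from row $i_1$. With $T=K\Gamma/\eta$, we conclude that

$$
m_i/T\le Q_{ij}\le m_i\qquad(i_0\le i\le i_1). \tag{6}
$$

*Step 3: grouping.* Split $[i_0,i_1]$ into $O(\log(2s))$ tree nodes and assign column $j$ to each of them. By (6), every column assigned to a node $I$ has slope within a factor $T$ of $m_{I^+}/m_{I^-}$. The smallest slopes of successive classes differ by a factor of more than 2. So the columns assigned to $I$ lie in at most $2\log T+2=\tilde O(1)$ classes.

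*Step 4: summation.* For each node $I$ and each such class, apply the stored factorization to the restriction of $v$ to the assigned columns. Add the results row by row.

By the sparsity in Lemma B.1, one application with $n'$ assigned columns takes $\tilde O(|I|+n')$ work. The sizes of the nodes sum to $\tilde O(s)$, and so does the number of assignments. The whole query thus takes $\tilde O(s)$ work and $\tilde O(1)$ depth.

**Error.** Each retained term is counted once, with relative error at most $32K^2r\delta=128\kappa^2r\delta$. By (5), the omitted terms of row $i$ sum to at most $\delta m_i\le\delta(\tilde Mv)_i$. The relative error with respect to $Mv$ is therefore at most

$$
(128\kappa^2r+1)\,\delta\,(1+\delta)+\delta\le150\kappa^2r\delta .
$$

The theorem follows with $H(\delta)=150\kappa^2r$. ∎

**Precision.** The algorithm does not depend on unbounded mantissas.

- Summaries can be rounded to $O(\log(1/\delta_0))$ significant bits.
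- The classes and Steps 1–3 need only comparisons of products of a constant number of stored values and parameters.
- In preprocessing, $|F-\tilde F|\le5\delta/9$, so $\tilde F$ can be rounded to $O(\log(1/\delta))$ bits within the hypothesis of Lemma B.1. The residuals are then ratios of minors of order at most $r$, and have $O(r\log(r/\delta))$ bits.
- Each elimination step at most doubles the largest residual entry, while the entries of $\tilde F$ were at least $1/(8K^2)$ before rounding. So Step 4 needs $O(r+\log(s\Lambda/\delta))$ significant bits to add relative error at most $\delta$.

These roundings change $H$ by only a constant factor.
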